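# An Additive Reduction For Contextual Bandits With Delayed Feedback: Gap Forecasting and Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits in which rewards follow an unknown member of a known class, contexts are chosen by an adaptive adversary, and each observation may arrive up to $\tau$ rounds late. The standard way to adapt an arbitrary algorithm to this setting can multiply its regret by a power of $\tau$. Reductions with an additive cost have been known only without contexts. We give one that allows contexts. For $K$ actions and a finite class $\mathcal G$, it turns any algorithm with regret $R$ into one with regret $4KR+6(\tau+1)\log|\mathcal G|$, under any type of feedback and without knowing $\tau$. For infinite classes, an entropy integral replaces $\log|\mathcal G|$. We then determine the price of delay for every reward class when actions carry known costs and feedback is noisy. Up to a factor $K\,\mathrm{polylog}(KT)$ and an additive constant, the minimax regret equals the undelayed minimax regret plus $\sup_\Delta \Delta\min\{T,(\tau+1)\,\mathrm{sfat}(\Delta)\}$. Here $T$ is the horizon and $\mathrm{sfat}$ is the sequential fat-shattering dimension of the reward differences.

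## 1 INTRODUCTION

In a contextual bandit, a learner repeatedly sees a context, picks one of $K$ actions, and receives feedback that depends on its choice. It aims to earn nearly as much as a player who knows the mean rewards. Most of the theory assumes that feedback is immediate, which is rarely true in applications. A purchase can follow an advertisement by days (Chapelle, 2014), and a clinical trial enrolls new patients before earlier outcomes are known.

Since many good algorithms exist for immediate feedback, one would like a reduction that adapts all of them to delays. Joulani et al. (2013) give two. The first runs $\tau+1$ independent copies of the algorithm, where $\tau$ is the largest delay. It allows contexts, but it turns regret $\sqrt T$ into $\sqrt{(\tau+1)T}$. The second stores feedback in one queue per action and serves a single copy from these queues. It adds only $O(K\tau)$ to the regret, but it does not allow contexts. This leaves two questions open. Is there an additive reduction with contexts? What does delay cost for a given reward class?

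There are three obstacles: 1) a context may never recur, so the learner cannot wait for a queue to fill; 2) an arbitrary algorithm may change its policy after every observation, so the feedback that arrives may be for an action it no longer wants; 3) for a general class we have no explicit minimax algorithm whose analysis could be repaired.

In this work, we answer both questions. We choose actions with a separate *gap forecaster*. The base algorithm runs behind it, on past rounds selected by rejection sampling. Our main observation is that the sampler always has a *bottleneck* action, which it never rejects. Regret incurred on that action is therefore charged in full to the base algorithm. We design the forecaster so that its total regret is at most $O(K)$ times its regret on the bottleneck actions, whichever they are, plus a complexity term. Delay multiplies only this last term.

The resulting algorithm, GF-Replay, is an additive black-box reduction (Theorem 1). Its factor $K$ is unavoidable in general (Proposition 1), and it disappears when the base algorithm is replaced by online regression (Theorem 2). A lower bound for every class then identifies the price of delay (Theorem 3). These results are statistical, and the running time is proportional to the size of a cover of the class.

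**Notations:** We write $[K]=\{1,\dots,K\}$ and assume $K,T\ge2$. For a function $g(x,a)$, the vector $(g(x,a))_{a\in[K]}$ is written $g(x)$. Distributions on $[K]$ are vectors, $\langle\cdot,\cdot\rangle$ is the inner product, and $\log$ is the natural logarithm.

## 2 RELATED WORK

Running several copies of a learner goes back to Weinberger and Ordentlich (2002). Joulani et al. (2013) extend it to unknown delays and partial feedback under the name BOLD. Their queue reduction, QPM-D, is developed further by Mandel et al. (2015). Yang et al. (2023) give a reduction that requires the base algorithm to work in few batches.

Another line of work treats particular models. Dudík et al. (2011) obtain an additive penalty for i.i.d. contexts with a known distribution. For generalized linear rewards in dimension $d$, Howson et al. (2023) obtain a penalty of order $d^{3/2}$ times the mean delay. Schlisselberg et al. (2026) give near-optimal penalties for stochastic linear bandits, and Han et al. (2020) study linear rewards with batched feedback.

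The closest work for general classes is by Levy et al. (2025). For a finite reward class $\mathcal F$ and constant delay $\tau$, their regression method has delay penalty $\tau\sqrt{T\log|\mathcal F|}$. Their version of EXP4, which also handles adversarial rewards, has penalty $\sqrt{\tau T\log|\mathcal F|}$. Both penalties grow with the horizon.

We use several known tools. Replaying logged data to a bandit algorithm by rejection sampling is due to Li et al. (2011) and Dudík et al. (2012). Our action rule is a scale-free form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020; Foster and Krishnamurthy, 2021). Our weight update has the form of Prod (Cesa-Bianchi et al., 2007). It raises the weight of hypotheses under which the learner is doing badly, as Joshi et al. (2025) do when learning from demonstrations. Lemma 4 is the covering argument of Ben-David et al. (2009) and Rakhlin et al. (2015). The new step is to use the sampler's bottleneck as the demonstration.

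## 3 PROBLEM SETTING

An *environment* $e=(g,P)$ consists of a gap function $g:\mathcal X\times[K]\to[0,1]$ and an observation law $P(\cdot\mid x,a)$. It belongs to a known class, whose set of gap functions is $\mathcal G$. In a bandit with mean rewards $f$, the gap is $g(x,a)=\max_{a'}f(x,a')-f(x,a)$ and the observation is a noisy reward. We allow any $P$, so partial monitoring is included.

In round $t\in[T]$, an adversary reveals $x_t$ and the learner picks $a_t$. An observation $Y_t\sim P(\cdot\mid x_t,a_t)$ is drawn with fresh randomness. It is delivered with its index at the end of round $t+d_t$, where the adversary chooses $d_t\in\{0,\dots,\tau\}$ and $\tau<T$. The adversary may randomize, knows the environment and the learner's rule, and sees all past actions and observations. In particular, $d_t$ may depend on $Y_t$. Define
$$
\mathrm{Reg}_\tau(\mathsf A,e)=\sup_{\text{adversary}}\mathbb E\sum_{t=1}^T g(x_t,a_t),\qquad R_\tau=\inf_{\mathsf A}\sup_e \mathrm{Reg}_\tau(\mathsf A,e).
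$$
For an undelayed algorithm $\mathsf A$, let $\mathsf A(H,x)$ be the law of its action given the context $x$ and the history $H$ of (context, action, observation) triples.

An *expert* $h$ maps each context sequence $x_1,\dots,x_i$ to a vector $h_i\in[0,1]^K$. We measure $\mathcal G$ by the number of experts needed to tell large gaps from small ones.

**Definition 1.** A set of experts is a *$\Delta$-cover* of $\mathcal G$ if, for every $g\in\mathcal G$ and every sequence of at most $T$ contexts, some member $h$ satisfies, for all $i$ and $a$,
$$
\mathbb 1\{g(x_i,a)>\Delta\}\le h_i(a)\le \mathbb 1\{g(x_i,a)>\Delta/2\}.
$$
Let $N(\Delta)$ be the smallest size of a $\Delta$-cover.

Thresholding a $\Delta/4$-accurate estimate of $g$ at $3\Delta/4$ gives such an expert. Hence $N(\Delta)$ is at most the usual sup-norm covering number at scale $\Delta/4$.

The reduction needs nothing more. For the minimax characterization, we fix an arbitrary nonempty class $\mathcal F$ of mean rewards $f:\mathcal X\times[K]\to[0,1]$ and make two assumptions.

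**Assumption 1 (known costs).** A context is any pair $(x,c)$ with $x\in\mathcal X$ and $c\in[0,2]^K$. The net reward of action $a$ is $f(x,a)-c(a)$. Gaps are measured in net reward, so they lie in $[0,3]$.

**Assumption 2 (noisy feedback).** The observation law has the form $P(\cdot\mid f(x),a)$. For some $L\ge1$ and all $u,u',a$, the total variation distance between $P(\cdot\mid u,a)$ and $P(\cdot\mid u',a)$ is at most $L\|u-u'\|_\infty$.

Bernoulli rewards and unit-variance Gaussian rewards satisfy Assumption 2 with $L=1$.

**Definition 2.** Consider a complete binary tree whose internal nodes have labels $(x,a,a',s)$. It is *$\Delta$-shattered* if every leaf has a function $f\in\mathcal F$ such that, at each node on the path to that leaf, $f(x,a)-f(x,a')$ is at least $s+\Delta$ if the path goes right and at most $s-\Delta$ if it goes left. Let $\mathrm{sfat}(\Delta)$ be the supremum of the depths of such trees, and let
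$$
\Phi_\tau=\sup_{0<\Delta\le1}\ \Delta\cdot\min\{T,\ (\tau+1)\,\mathrm{sfat}(\Delta)\}.
$$

**Remark 1.** Assumption 1 makes every reward difference relevant to some decision. A lower bound in terms of $\mathrm{sfat}$ needs a condition of this kind. Otherwise one action could be best everywhere, and the regret would be zero however rich $\mathcal F$ is.

## 4 PROPOSED ALGORITHM

The algorithm has two parts: forecasters that choose the actions, and a replay step that trains them.

A forecaster keeps weights $w(h)$ on a finite set of experts, initialized to a prior $\pi$. On its $i$-th context it computes $v=\sum_h w(h)h_i$, takes $a^\circ\in\arg\min_a v(a)$, and sets
$$
\rho(a)=\frac{v(a^\circ)}{v(a)},\qquad q(a)=\frac{\rho(a)}K\ \ (a\ne a^\circ),\qquad q(a^\circ)=1-\sum_{a\ne a^\circ}q(a), \tag{1}
$$
with $0/0=1$. The learner plays from $q$. For every action $a$,
$$
\rho(a)v(a)=v(a^\circ),\qquad \rho(a)\le\min\{1,Kq(a)\},\qquad \langle q,v\rangle\le2v(a^\circ). \tag{2}
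$$
Later the forecaster is given an action $b$, and it updates
$$
w(h)\leftarrow w(h)\Big(1+\tfrac14\langle q,h_i\rangle-\tfrac12\rho(b)h_i(b)\Big). \tag{3}
$$
A forecaster is *busy* between these two steps. As in BOLD, we keep a pool of forecasters and create a new one when all are busy. There is only one copy of the base algorithm.

Rounds are processed in order once their observations have arrived. Suppose round $t$ was played from $q_t$, and the base algorithm now wants to play from $p_t$ on $x_t$. Define
$$
b_t\in\arg\min_{a:\,p_t(a)>0}\frac{q_t(a)}{p_t(a)},\qquad \alpha_t=\frac{q_t(b_t)}{p_t(b_t)}. \tag{4}
$$
Then $\alpha_tp_t\le q_t$ in every coordinate, so $\alpha_t\le1$. We pass the round to the base algorithm with probability $\alpha_tp_t(a_t)/q_t(a_t)$. The forecaster receives the bottleneck $b_t$.

> **Algorithm 1: Gap forecasting with replay (GF-Replay)**
>
> **Input:** base algorithm $\mathsf A$, experts with prior $\pi$.
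>
> Start with an empty history $H$ and an empty pool. For $t=1,\dots,T$:
>
> 1. Give $x_t$ to a free forecaster, creating one if needed. Obtain $q_t,\rho_t$ from (1).
> 2. Play $a_t\sim q_t$.
> 3. While the earliest unprocessed round $s$ has been delivered:
>    - (a) Set $p_s=\mathsf A(H,x_s)$ and compute $b_s,\alpha_s$ from (4).
>    - (b) With probability $\alpha_sp_s(a_s)/q_s(a_s)$, append $(x_s,a_s,Y_s)$ to $H$.
>    - (c) Update the forecaster of round $s$ by (3) with $b=b_s$, and free it.

We use two choices of experts. The *finite choice* is $\mathcal G$ itself with the uniform prior.

For the *multiscale choice*, let $M=\lceil\log_2T\rceil$, $\Delta_j=2^{-j}$ and $N_j=N(\Delta_j)$. For each $j\in[M]$ with $2\le N_j<\infty$, include a smallest $\Delta_j$-cover and give each member prior mass $\Delta_j/(2N_j)$. Each level with $N_j=1$ has a single expert $h^j$. Merge these into $h^0=\sum_{j:N_j=1}\Delta_jh^j$, which receives the remaining mass. The cost of delay will be
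$$
B_\tau=\min_{0\le J\le M}\big\{7T\Delta_J+6(\tau+1)S_J\big\},\qquad S_J=\sum_{1\le j\le J:\ N_j\ge2}\Delta_j\log\frac{6N_j}{\Delta_j}. \tag{5}
$$
The sum $S_J$ is a dyadic version of $\int_{\Delta_J}^1\log N(\Delta)\,d\Delta$. Neither choice depends on $\tau$ or on the observation law.

## 5 MATHEMATICAL ANALYSIS

We state the results here and prove them in Section 8. For the analysis, rounds still pending at time $T$ are processed afterwards, which changes no action.

### 5.1 Guarantee of the forecaster

The first lemma holds for all experts at once, and for any sequence of actions $b_i$.

**Lemma 1.** After $n$ updates of a forecaster, every expert $h$ satisfies
$$
\sum_{i=1}^n\langle q_i,h_i\rangle\le4\sum_{i=1}^n\rho_i(b_i)h_i(b_i)+6\log\frac1{\pi(h)}.
$$

Both sums are linear in $h$. We can therefore approximate a gap function by a weighted sum of one expert per scale, and add the inequalities.

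**Lemma 2.** For every $g\in\mathcal G$ and any $b_1,\dots,b_T$, the multiscale choice satisfies
$$
\sum_{t=1}^T\langle q_t,g(x_t)\rangle\le16\sum_{t=1}^T\rho_t(b_t)g(x_t,b_t)+B_\tau .
$$
The finite choice satisfies this with $4$ in place of $16$ and $6(\tau+1)\log|\mathcal G|$ in place of $B_\tau$.

### 5.2 Validity of replay

The accepted rounds form a legal undelayed game for $\mathsf A$, against an adversary that skips contexts adaptively. This bounds the regret on the bottlenecks.

**Lemma 3.** In any environment $e=(g,P)$, Algorithm 1 satisfies
$$
\mathbb E\sum_{t=1}^Tq_t(b_t)g(x_t,b_t)\le \mathrm{Reg}_0(\mathsf A,e).
$$

We never need a lower bound on the number of accepted rounds.

### 5.3 Regret analysis

**Theorem 1.** For every base algorithm $\mathsf A$, every environment $e$ in the class and every $\tau$, the multiscale choice gives
$$
\mathrm{Reg}_\tau(\text{GF-Replay},e)\le16K\,\mathrm{Reg}_0(\mathsf A,e)+B_\tau .
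$$
The finite choice gives $4K\,\mathrm{Reg}_0(\mathsf A,e)+6(\tau+1)\log|\mathcal G|$.

Long delays can be allowed when the adversary is oblivious.

**Corollary 1.** Suppose contexts and delays are fixed in advance, and at most $\sigma$ observations are outstanding at the start of any round. If rounds are processed in order of arrival, the expected regret satisfies the bounds of Theorem 1 with $\sigma$ in place of $\tau$.

The factor $K$ is needed if the delay term is to be free of $K$.

**Proposition 1.** Let $n\ge2$, $\tau\ge0$, $T=n(\tau+1)$ and $K=2+4n^2(\tau+1)$. There is a class with $|\mathcal G|=2$, $R_0\le n$ and $R_\tau\ge T/4$. Consequently, if $\beta\ge1$ and $n=\lceil8\beta\rceil$, a bound $R_\tau\le\lambda R_0+\beta(\tau+1)$ for this class requires $\lambda\ge(K-2)/(32n^2)$.

For ordinary bandit feedback, we can avoid this factor by giving up the black box. Let the mean rewards be $f\in\mathcal F$, with values in $[0,1]$. Suppose an undelayed regression algorithm outputs $\hat f_t\in\mathbb R^K$ from $x_t$ and the earlier rounds, and guarantees
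$$
\mathbb E\sum_{t=1}^T\big(\hat f_t(a_t)-f(x_t,a_t)\big)^2\le\mathrm{Est}
$$
for adaptively chosen contexts and actions.

**Theorem 2.** Replace steps 3(a) and 3(b) as follows. Choose
$$
b_s\in\arg\max_a\Big\{\hat f_s(a)+\frac1{\gamma q_s(a)}\Big\},\qquad\gamma=\sqrt{8KT/\mathrm{Est}},
$$
with $1/0=\infty$, and then give round $s$ to the regression algorithm. The expected regret is at most $16\sqrt{2KT\,\mathrm{Est}}+B_\tau$ with the multiscale choice. With the finite choice, it is at most $4\sqrt{2KT\,\mathrm{Est}}+6(\tau+1)\log|\mathcal F|$.

### 5.4 Minimax regret of every class

We first relate the covers to the fat-shattering dimension.

**Lemma 4.** Under Assumption 1, let $\mathcal G$ consist of the gap functions divided by $3$. Then $N_j\le(65KT^2)^{\mathrm{sfat}(\Delta_j/16)}$ for all $j\in[M]$.

For a lower bound, it is natural to walk down a shattered tree and spend $\tau+1$ rounds at each node. However, the rewards at one node may reveal the directions at later nodes. We extract a shallower tree on which they reveal almost nothing.

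**Lemma 5.** Under Assumptions 1 and 2, $R_\tau\ge\Phi_\tau/\big(24K\log_2(5LT)\big)$.

Applying Theorem 1 to a near-minimax base algorithm now gives the characterization.

**Theorem 3.** There is a universal constant $C$ such that, under Assumptions 1 and 2, every class $\mathcal F$ and every $\tau<T$ satisfy
$$
\max\Big\{R_0,\ \frac{\Phi_\tau}{24K\log_2(5LT)}\Big\}\ \le\ R_\tau\ \le\ 16K\,R_0+C\,\Phi_\tau\log T\,\log(KT)+C .
$$

**Remark 2.** For fixed $K$ and $L$, the theorem says that $R_\tau$ is $R_0+\Phi_\tau$ up to logarithmic factors and an additive constant. The costs of noise and exploration lie in $R_0$, which does not involve the delay. The term $\Phi_\tau$ does not involve the observation law.

## 6 EXAMPLES AND COMPARISON

### 6.1 Finite classes

For rewards in $[0,1]$, the aggregating algorithm has $\mathrm{Est}=O(\log|\mathcal F|)$ (see Foster and Rakhlin, 2020). Table 1 compares the resulting bounds.

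*Table 1: Regret under constant delay $\tau\ge1$, up to constants. Here $r$ is a concave regret bound for the base algorithm.*

| Method | Scope | Regret |
|---|---|---|
| QPM-D (Joulani et al., 2013) | any algorithm, no contexts | $r(T)+K\tau$ |
| BOLD (Joulani et al., 2013) | any algorithm, contexts | $\tau\, r(T/\tau)$ |
| **Theorem 1** | any algorithm, contexts | $K\,r(T)+\tau\log\lvert\mathcal G\rvert$ |
| Regression (Levy et al., 2025) | bandit, contexts | $\sqrt{KT\log\lvert\mathcal F\rvert}+\tau\sqrt{T\log\lvert\mathcal F\rvert}$ |
| EXP4 (Levy et al., 2025) | bandit, contexts | $\sqrt{KT\log\lvert\mathcal F\rvert}+\sqrt{\tau T\log\lvert\mathcal F\rvert}$ |
| **Theorem 2** | bandit, contexts | $\sqrt{KT\log\lvert\mathcal F\rvert}+\tau\log\lvert\mathcal F\rvert$ |

The term $\tau\log|\mathcal F|$ cannot be improved. Take $n\le T/(\tau+1)$ contexts and two actions with rewards $0$ and $1$, and choose the better action independently and uniformly for each context. Then $|\mathcal F|=2^n$, and showing each context for $\tau+1$ rounds forces regret $n(\tau+1)/2$. This instance needs total delay only $D\asymp n\tau^2$, so it agrees with the $\sqrt{D\log|\mathcal F|}$ lower bound of Levy et al. (2025).

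### 6.2 Nonparametric classes

Suppose $\mathrm{sfat}(\Delta)\asymp\Delta^{-p}$ for small $\Delta$, and $\tau\ge1$. Optimizing over $\Delta$ gives
$$
\Phi_\tau\asymp\tau\quad(p\le1),\qquad \Phi_\tau\asymp\tau^{1/p}T^{1-1/p}\quad(p>1).
$$
For example, let $K$ be fixed, $p\ge1$ and $R_0\asymp T^{(p+1)/(p+2)}$. Up to logarithms, the rate is unchanged exactly when $\tau\lesssim T^{2/(p+2)}$. The bound for BOLD loses a factor $\tau^{1/(p+2)}$ throughout this range.

### 6.3 Instance-dependent guarantees

Theorem 1 holds separately for each environment, and $\mathsf A$ sees only contexts that actually occurred. Suppose, for example, that $\mathsf A$ has logarithmic regret against adaptive adversaries restricted to contexts with a positive margin. On those contexts, GF-Replay has logarithmic regret plus $B_\tau$.

## 7 CONCLUSION AND FUTURE WORK

We gave a reduction that adapts any contextual algorithm to delayed feedback. It multiplies the regret by $O(K)$, and the delay enters only through an additive term. With known costs and noisy feedback, this term is tight for every reward class up to a factor $K$ and logarithms.

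**Future work** The forecaster enumerates a cover, and efficient versions for structured classes would be useful. The two sides of Theorem 3 differ by a factor of order $K\log^3(KLT)$. Proposition 1 also leaves open whether the factor $K$ can be moved from the first term of Theorem 1 to the second.

## 8 SUPPLEMENTARY MATERIAL

### 8.1 Proof of Lemma 1

Each factor in (3) is at least $1/2$, so the weights stay positive. By (2), an update changes the total weight by
$$
\tfrac14\langle q,v\rangle-\tfrac12\rho(b)v(b)\le\tfrac12v(a^\circ)-\tfrac12v(a^\circ)=0 .
$$
Hence no weight ever exceeds $1$.

Fix $h$, and put $r_i=\langle q_i,h_i\rangle$ and $s_i=\rho_i(b_i)h_i(b_i)$. Both lie in $[0,1]$. Let $z_i=r_i/4-s_i/2$. Then $z_i\ge-1/2$ and
$$
z_i^2\le r_i^2/16+s_i^2/4\le r_i/16+s_i/4 .
$$
Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$
\log\frac1{\pi(h)}\ge\sum_i\log(1+z_i)\ge\frac3{16}\sum_i(r_i-4s_i).
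$$
Rearrange and use $16/3\le6$. ∎

### 8.2 Proof of Lemma 2

At the start of round $t$, all rounds up to $t-\tau-1$ have been processed. At most $\tau$ forecasters are busy, so the pool has at most $\tau+1$ members. For the finite choice, apply Lemma 1 with $h=g$ to each forecaster and add.

For the multiscale choice, fix $J$ with $S_J<\infty$. Consider one forecaster, with contexts $x_1,\dots,x_n$ and $n\ge1$. Let $I=\{j\in[M]:2\le N_j<\infty\}$. For $j\in I$ with $j\le J$, choose an expert $h^j$ that fits $g$ on this sequence as in Definition 1. Put
$$
u_i=h^0_i+\sum_{j\in I,\,j\le J}\Delta_jh_i^j .
$$
We claim that, for all $i$ and $a$,
$$
g(x_i,a)-\Delta_J\le u_i(a)\le4g(x_i,a). \tag{6}
$$
Write $y=g(x_i,a)$. The upper bound holds because $u_i(a)\le\sum_{j:\Delta_j<2y}\Delta_j\le4y$. The lower bound is trivial if $y\le\Delta_J$. Otherwise, let $k\in[J]$ be the smallest index with $\Delta_k<y$. Then $y\le2\Delta_k$, and $u_i(a)\ge\sum_{j=k}^J\Delta_j=2\Delta_k-\Delta_J$.

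Next, $\pi(h^0)=1-\frac12\sum_{j\in I}\Delta_j$. Since $-\log(1-y/2)\le y$ on $[0,1]$,
$$
\log\frac1{\pi(h^0)}\le\sum_{j\in I}\Delta_j\le\Delta_J+\sum_{j\in I,\,j\le J}\Delta_j .
$$
Add Lemma 1 for $h^0$ to $\Delta_j$ times Lemma 1 for each chosen $h^j$. As $1+\log(2N_j/\Delta_j)\le\log(6N_j/\Delta_j)$, we get
$$
\sum_i\langle q_i,u_i\rangle\le4\sum_i\rho_i(b_i)u_i(b_i)+6\Delta_J+6S_J .
$$
By (6) and $n\ge1$,
$$
\sum_i\langle q_i,g(x_i)\rangle\le16\sum_i\rho_i(b_i)g(x_i,b_i)+7n\Delta_J+6S_J .
$$
Sum over the pool and minimize over $J$. ∎

### 8.3 Proof of Lemma 3

Let $I_t$ indicate that round $t$ is accepted. Its probability is determined by rounds $1,\dots,t$ and by $I_1,\dots,I_{t-1}$. We may therefore regard $I_t$ as drawn in round $t$, although it is used later.

Let $\mathcal Z_t$ consist of $x_t$ and all contexts, actions, observations, delays and acceptance indicators of earlier rounds, delivered or not. Rounds are processed in order, so $q_t,p_t,b_t,\alpha_t$ are functions of $\mathcal Z_t$. Moreover,
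$$
\mathbb P(I_t=1,a_t=a\mid\mathcal Z_t)=\alpha_tp_t(a),\qquad \mathbb P(I_t=0,a_t=a\mid\mathcal Z_t)=q_t(a)-\alpha_tp_t(a). \tag{7}
$$
Given $\mathcal Z_t$, $I_t$ and $a_t$, the observation has law $P(\cdot\mid x_t,a_t)$.

We construct an adversary for $\mathsf A$ in the undelayed game. It simulates the delayed game, including the original adversary and the forecasters. In simulated round $t$, it computes $x_t,q_t,p_t,\alpha_t$ and draws $I_t\sim\mathrm{Bernoulli}(\alpha_t)$.

- If $I_t=1$, it presents $x_t$ to $\mathsf A$ and copies the resulting action and observation into the simulation. The history of $\mathsf A$ is the list of accepted rounds, so this action has law $p_t$.
- If $I_t=0$, it draws $a_t\sim(q_t-\alpha_tp_t)/(1-\alpha_t)$ and $Y_t\sim P(\cdot\mid x_t,a_t)$ itself.

By (7) and induction on $t$, the simulation has the law of the delayed game. After it ends, the adversary repeats the last context until $\mathsf A$ has played $T$ rounds. Gaps are nonnegative, so
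$$
\mathrm{Reg}_0(\mathsf A,e)\ge\mathbb E\sum_tI_t\,g(x_t,a_t)=\mathbb E\sum_t\alpha_t\langle p_t,g(x_t)\rangle\ge\mathbb E\sum_t\alpha_tp_t(b_t)g(x_t,b_t).
$$
Finally, $\alpha_tp_t(b_t)=q_t(b_t)$ by (4). ∎

### 8.4 Proof of Theorem 1 and Corollary 1

The expected regret equals $\mathbb E\sum_t\langle q_t,g(x_t)\rangle$. Apply Lemma 2, then $\rho_t(b_t)\le Kq_t(b_t)$ from (2), then Lemma 3. This proves the theorem.

In the corollary, the pool has at most $\sigma+1$ members, so Lemma 2 holds with $\sigma$ in place of $\tau$. The processing order is fixed in advance, with ties broken by index. The distribution $q_t$ depends only on the fixed contexts and delays and on rounds processed before $t$. Nothing depends on $(a_t,Y_t)$ until round $t$ is processed, so we may draw this pair at that moment. The proof of Lemma 3 then applies with rounds listed in processing order. ∎

### 8.5 Proof of Proposition 1

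There is one context. The actions are two answers and $n$ groups of $4T$ probes each. An environment specifies a correct answer $\theta$ and a key probe $\kappa_i$ in each group $i$, where $\kappa_1$ is fixed and known. Action $\theta$ has gap $0$ and all other actions have gap $1$, so $|\mathcal G|=2$.

Playing $\kappa_i$ returns the name of $\kappa_{i+1}$ if $i<n$, and returns $\theta$ if $i=n$. All other actions return a null symbol. Following the keys shows that $R_0\le n$.

Now let every delay be $\tau$, and draw $\theta,\kappa_2,\dots,\kappa_n$ independently and uniformly. Call it a *guess* when the learner plays some $\kappa_i$, $i\ge2$, before its name has been delivered. Consider a reference game in which guesses return null.

In the reference game, an undelivered key is uniform in its group given the learner's view. Each round is thus a guess with probability at most $1/(4T)$. The two games agree until the first guess, so they can be coupled to agree throughout with probability at least $3/4$.

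In the reference game, $\theta$ cannot be delivered before the end of round $n(\tau+1)=T$. Each action there differs from $\theta$ with probability at least $1/2$. In the real game this probability is at least $1/4$, so $R_\tau\ge T/4$.

If $n\ge8\beta$, then $\beta(\tau+1)\le T/8$. The assumed bound gives $\lambda n\ge T/8$, that is, $\lambda\ge(\tau+1)/8=(K-2)/(32n^2)$. ∎

### 8.6 Proof of Theorem 2

Let $\varepsilon_t(a)=\hat f_t(a)-f(x_t,a)$. We show that
$$
\rho_t(b_t)g(x_t,b_t)\le\frac{2K}\gamma+\frac\gamma4\sum_aq_t(a)\varepsilon_t(a)^2. \tag{8}
$$
If $q_t(b_t)=0$, then $\rho_t(b_t)=0$ by (2), and (8) holds. It also holds if $b_t$ is optimal.

Otherwise, the choice of $b_t$ implies that every $q_t(a)$ is positive, and there is an optimal action $a^*\ne b_t$. For each $a$,
$$
|\varepsilon_t(a)|\le\frac1{\gamma q_t(a)}+\frac\gamma4q_t(a)\varepsilon_t(a)^2 .
$$
The choice of $b_t$ also gives $\hat f_t(a^*)-\hat f_t(b_t)\le\frac1{\gamma q_t(b_t)}-\frac1{\gamma q_t(a^*)}$. Adding the two error bounds for $a^*$ and $b_t$ yields
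$$
g(x_t,b_t)\le\frac2{\gamma q_t(b_t)}+\frac\gamma4\sum_aq_t(a)\varepsilon_t(a)^2 .
$$
Multiplying by $\rho_t(b_t)\le\min\{1,Kq_t(b_t)\}$ proves (8).

The regression algorithm receives all rounds in order. Given the earlier rounds, $x_t$ and $\hat f_t$, the action $a_t$ has law $q_t$. Hence $\mathbb E\sum_t\sum_aq_t(a)\varepsilon_t(a)^2\le\mathrm{Est}$. The expected sum of (8) is therefore at most
$$
2KT/\gamma+\gamma\,\mathrm{Est}/4=\sqrt{2KT\,\mathrm{Est}}.
$$
Lemma 2 completes the proof. ∎

### 8.7 Proof of Lemma 4

Let $\delta=\Delta_j/16$ and $n=\mathrm{sfat}(\delta)$, which we may assume finite. The *dimension* of a nonempty subset of $\mathcal F$ will mean its $\mathrm{sfat}$ at scale $\delta$. Split $[-1,1]$ into $2/\delta$ bins of width $\delta$.

Consider the following procedure for predicting $f(x,a)-f(x,1)$ on a sequence of queries $(x,a)$. Keep a set $V\ni f$, initially $\mathcal F$. At a query, split $V$ by the bin of the queried value. Predict the center of a bin whose part is nonempty and has the largest dimension. If the error exceeds $4\delta$, call this a mistake and replace $V$ by the part containing $f$.

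At a mistake, the predicted bin and the true bin are at least $2\delta$ apart. If the true part had the same dimension as $V$, so would the predicted part. Joining their shattered trees under this query would give a deeper tree shattered by $V$, a contradiction. Thus each mistake lowers the dimension, and there are at most $n$ mistakes.

Make $K$ queries per context, one for each action. The predictions are determined by the contexts so far and by the list of (position, true bin) pairs of the mistakes. Since $\Delta_j\ge1/(2T)$, the number of lists is at most
$$
(1+2KT/\delta)^n\le(65KT^2)^n .
$$
Each list defines a predictor, which outputs $0$ if its set $V$ becomes empty. For every $f$ and every sequence, one of these predictors has error at most $4\delta$ on all queries.

The costs are known, so this predictor estimates every gap within $8\delta$. It estimates every gap divided by $3$ within $\Delta_j/6$. Thresholding at $3\Delta_j/4$ gives a $\Delta_j$-cover. ∎

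### 8.8 Proof of Lemma 5

Fix $\Delta\in(0,1]$ with $\mathrm{sfat}(\Delta)\ge1$. If there is none, $\Phi_\tau=0$. Let $m=\tau+1$ and $n=\min\{\mathrm{sfat}(\Delta),\lfloor T/m\rfloor\}$. Take a $\Delta$-shattered tree of depth $n$, and identify each leaf with its function. Split $[0,1]^K$ into $Q=\lceil4LT\rceil^K$ cells of side at most $1/(4LT)$. Put
$$
\Lambda=\log_2(2nQ),\qquad \ell=1+\lfloor(n-1)/\Lambda\rfloor .
$$
Then $n/(2\Lambda)\le\ell\le n$ and $\Lambda\le\frac32K\log_2(5LT)$.

*Step 1: splitting a set of leaves.* Let $U$ be a set of at least two leaves. Starting at the root, always move to a child with the most elements of $U$ below it. The $n$ children not taken together contain $|U|-1\ge|U|/2$ elements. Hence some node on this path has at least $|U|/(2n)$ elements below each of its children.

Let $(x,a,a',s)$ be its label. Below each child, group the elements of $U$ by the cell containing $f(x)$, and keep a largest group. This gives sets $U_+$ on the right and $U_-$ on the left, each of size at least $|U|2^{-\Lambda}$.

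*Step 2: the new tree.* Apply Step 1 recursively, starting from all $2^n$ leaves. At depth $i\le\ell-1$, each set has size at least $2^{n-i\Lambda}\ge2$, so the recursion reaches depth $\ell$. We obtain nested nonempty sets $U_{\xi_1\dots\xi_i}$, indexed by sign strings of length $i\le\ell$.

*Step 3: the instance.* Draw $\xi\in\{+,-\}^\ell$ uniformly, and let $f$ be a fixed member of $U_\xi$. Use $\ell$ blocks of $m$ rounds, and deliver all feedback from a block at its end. All delays are at most $\tau$, and $\ell m\le T$. Any remaining rounds can only add regret.

In block $i$, let $(x,a,a',s)$ be the label used to split $U_{\xi_1\dots\xi_{i-1}}$. Shattering implies $a\ne a'$ and $|s|\le1$. Present $x$ with costs $c(a)=\max\{s,0\}$, $c(a')=\max\{-s,0\}$, and cost $2$ on every other action.

Call $a$ correct if $\xi_i=+$, and $a'$ correct if $\xi_i=-$. The incorrect one of these two has gap at least $\Delta$. One of the two has net reward at least $0$, while all remaining actions have net reward at most $-1$. Thus every incorrect action has gap at least $\Delta$.

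*Step 4: the regret.* Consider a reference game in which the observations of block $i$ are generated by a fixed member of $U_{\xi_1\dots\xi_i}$. At the context of that block, this function and $f$ have their mean vectors in the same cell. By Assumption 2, the two games can be coupled to agree throughout with probability at least $1-T\cdot L/(4LT)=3/4$.

In the reference game, everything the learner sees while playing block $i$ is independent of $\xi_i$. Each of its actions is therefore incorrect with probability at least $1/2$. In the real game this probability is at least $1/4$. Since $mn\ge\frac12\min\{T,m\,\mathrm{sfat}(\Delta)\}$,
$$
R_\tau\ge\frac{\Delta m\ell}4\ge\frac{\Delta\min\{T,m\,\mathrm{sfat}(\Delta)\}}{16\Lambda}.
$$
Use the bound on $\Lambda$ and take the supremum over $\Delta$. ∎

### 8.9 Proof of Theorem 3

The adversary may use zero delays, so $R_\tau\ge R_0$. Lemma 5 gives the other lower bound.

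For the upper bound, apply Theorem 1 to the gaps divided by $3$. Take the supremum over environments and then the infimum over $\mathsf A$. This gives $R_\tau\le16KR_0+3B_\tau$.

Let $n_j=\mathrm{sfat}(\Delta_j/16)$. Let $J$ be the largest index in $\{0,\dots,M\}$ such that $(\tau+1)n_j\le T$ for all $1\le j\le J$. For these $j$, the definition of $\Phi_\tau$ gives $(\tau+1)\Delta_jn_j\le16\Phi_\tau$.

By Lemma 4, a level with $N_j\ge2$ has $n_j\ge1$ and $\log(6N_j/\Delta_j)\le n_j\log(780KT^3)$. Therefore
$$
(\tau+1)S_J\le16M\,\Phi_\tau\log(780KT^3).
$$
If $J=M$, then $T\Delta_J\le1$. Otherwise $(\tau+1)n_{J+1}>T$, so $\Phi_\tau\ge T\Delta_{J+1}/16$ and $T\Delta_J\le32\Phi_\tau$. Substituting into (5),
$$
B_\tau\le7+224\,\Phi_\tau+96M\,\Phi_\tau\log(780KT^3).
$$
Since $M=\lceil\log_2T\rceil$, the theorem follows. ∎
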